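# Which directions does a horospherical network need? Limited-angle universality on noncompact symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridgelet transform on a noncompact symmetric space $G/K$ spreads the parameters of a depth-2 network over all directions. A Euclidean network needs all of them: once an open set of lines is forbidden, it cannot be universal on the whole space. We show that the opposite holds on $G/K$. Neurons from any open set of directions, however small, approximate every continuous function vanishing at infinity, uniformly on the whole space. Even one convergent sequence of directions can suffice. On real hyperbolic space we find how dense such a sequence must be, and the threshold is a logarithmic integral. For example, on the upper half-plane the directions $\pm(\log n)^p$ suffice exactly when $p\le1$. On compact input domains, we show that a set of boundary points suffices exactly when it is Zariski dense.

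## 1 Introduction

Each neuron of a depth-2 network observes its input from one direction. A reconstruction formula describes how to distribute neurons over all directions, but it does not say which directions are indispensable. This study examines that question for networks on symmetric spaces.

### 1.1 Horospherical Networks

Let $G=KAN$ be a connected noncompact semisimple Lie group with finite center. Put $X=G/K$, with origin $o$, boundary $\partial X=K/M$ and rank $r=\dim\mathfrak a$. Define $H$ by $g\in Ke^{H(g)}N$, and put $\langle go,kM\rangle=-H(g^{-1}k)\in\mathfrak a$. Let $\varrho$ be half the sum of the positive roots with multiplicities.

Sonoda, Ishikawa and Ikeda [17, 18] used their Fourier slice method to solve $S[\gamma]=f$ for the network
$$S[\gamma](x)=\int_{\mathfrak a^*\times\partial X\times\mathbb R}\gamma(a,u,b)\,\sigma(a\langle x,u\rangle-b)\,e^{\varrho\langle x,u\rangle}\,da\,du\,db .$$
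We restrict the directions $(a,u)$. For finite networks we omit the unbounded factor $e^{\varrho\langle x,u\rangle}$. It returns in Corollary 3.4.

**Definition 1.1.** A *window* is a subset $\Omega$ of $(\mathfrak a^*\setminus\{0\})\times\partial X$. Put
$$\mathcal N(\Omega)=\operatorname{span}\{\,x\mapsto g(a\langle x,u\rangle)\mid (a,u)\in\Omega,\ g\in C_0(\mathbb R)\,\}.$$
A subset of $\partial X$ is regarded as a window with $a$ unrestricted.

If $\sigma$ is ReLU or a continuous sigmoid, every $g\in C_0(\mathbb R)$ is a uniform limit on $\mathbb R$ of sums $\sum_j c_j\sigma(s_jt-b_j)$ with $s_j>0$. Our positive results therefore hold for each of these fixed activations.

### 1.2 Three Notions of Universality

**Definition 1.2.** A window $\Omega$ is

- *uniformly universal* if every $f\in C_0(X)$ is a uniform limit on $X$ of elements of $\mathcal N(\Omega)$;
- *determining* if no nonzero finite measure annihilates $\mathcal N(\Omega)$;
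- *locally universal* if $\mathcal N(\Omega)$ is dense in $C(X)$ for uniform convergence on compact sets.

Each property implies the next. By the Hahn–Banach theorem, $\Omega$ is determining exactly when $\mathcal N(\Omega)$ is dense in $L^p$ for every data distribution and every $1\le p<\infty$. Equivalently, the laws of the features $a\langle x,u\rangle$, $(a,u)\in\Omega$, identify the law of $x$. This is the Cramér–Wold property.

On $\mathbb R^m$ with $m\ge2$, a narrow window is never determining. A Schwartz function whose Fourier transform vanishes on the permitted lines annihilates all the neurons.

### 1.3 Scope and Contribution of This Study

We treat three cases.

1. **Open windows** (§3). Every nonempty open window on $G/K$ is uniformly universal. On $\mathbb R^\ell\times G/K$ this holds exactly when $\ell\le1$, which includes the manifold of positive definite matrices.
2. **Convergent sequences** (§4). On $\mathbb H^m$ we characterize uniformly universal windows by duality, and derive a sharp density threshold for sequences.
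3. **Compact input domains** (§5). A subset of $\partial X$ is locally universal exactly when it is Zariski dense.

To our knowledge, earlier universality theorems for horospherical networks use all directions. The closest work, and the ideas borrowed from it, are discussed in §6.

### 1.4 General Notations

Measures are finite and complex, and $\|\mu\|$ is the total variation. The invariant measure $du$ on $\partial X$ has mass one, and $W$ is the Weyl group. We write $P_u\mu$ for the image of $\mu$ under $x\mapsto\langle x,u\rangle$. We use the following standard facts [4, Ch. III], [8, Chs. VI–VII].

**(F1)** The spherical function
$$\varphi_\nu(x,y)=\int_{\partial X}e^{(\varrho+\nu)\langle x,u\rangle}e^{(\varrho-\nu)\langle y,u\rangle}du$$
is $W$-invariant in $\nu\in\mathfrak a^*_{\mathbb C}$, and $\varphi_0(\cdot,o)\in C_0(X)$. Moreover, $\langle gy,u\rangle=\langle go,u\rangle+\langle y,g^{-1}u\rangle$.

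**(F2)** For $f\in C_c^\infty(X)$, the transform $\widehat f(\lambda,u)=\int f(x)e^{(\varrho-i\lambda)\langle x,u\rangle}dx$ decays rapidly in $\lambda$, uniformly in $u$. The inversion formula is
$$f(x)=\frac1{|W|}\iint\widehat f(\lambda,u)e^{(\varrho+i\lambda)\langle x,u\rangle}\frac{d\lambda\,du}{|\mathbf c(\lambda)|^2},$$
where $|\mathbf c|^{-2}$ has polynomial growth.

**(F3)** The Lie algebra $\mathfrak g$ has an orthonormal basis $e_1,e_2,\dots$, beginning with a basis of $\mathfrak n$, in which $K$, $A$ and $N$ act by orthogonal, diagonal and upper unitriangular matrices. Write $\pi$ for the action on exterior powers, and $\delta_j$ for the sum of the first $j$ diagonal weights. Then
$$|\pi(g^{-1}k)(e_1\wedge\dots\wedge e_j)|=e^{-\delta_j\langle go,kM\rangle}.\tag{1}$$
The $\delta_j$ span $\mathfrak a^*$. For $j=\dim N$ we have $\delta_j=2\varrho$, and we denote the corresponding wedge by $\mathbf e$.

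## 2 Method

The method has three steps. We turn approximation into a uniqueness problem, continue the Fourier expression analytically in the frequency, and compare the frequencies $\lambda$ and $-\lambda$.

### Step 1. Pass to the dual problem

Nonzero neurons do not vanish at infinity, so the dual problem has a boundary term. For bounded continuous $F$, put
$$[F]=\limsup_{x\to\infty}|F(x)|=\operatorname{dist}(F,C_0(X)).$$

**Lemma 2.1.** *A window $\Omega$ is uniformly universal if and only if $\mu=0$ is the only measure satisfying, for some constant $C$,*
$$\Big|\int F\,d\mu\Big|\le C\,[F]\qquad\text{for all }F\in\mathcal N(\Omega).\tag{2}$$

*Proof.* If $F_n\to f\in C_0(X)$ uniformly, then $[F_n]\to0$, so (2) gives $\int f\,d\mu=0$.

Conversely, suppose some $f\in C_0(X)$ cannot be approximated. Then a bounded functional $T$ on $C_b(X)$ annihilates $\mathcal N(\Omega)$ but not $f$. Let $\mu\ne0$ represent $T$ on $C_0(X)$. The functional $T-\mu$ vanishes on $C_0(X)$, so (2) holds with $C=\|T-\mu\|$. ∎

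### Step 2. Continue the Fourier expression

Put $\mathcal C=\varrho+\operatorname{conv}(W\varrho)$. This convex set contains $0$ and has $\varrho$ in its interior. Define
$$\widetilde\mu(\nu,u)=\int_Xe^{\nu\langle x,u\rangle}d\mu(x),\qquad \nu\in\mathcal C+i\mathfrak a^* .$$
By convexity, the integrand is dominated by $\sum_{w\in W}e^{(\varrho+w\varrho)\langle x,u\rangle}$. Each term has $u$-integral $\varphi_{w\varrho}(x,o)=\varphi_{-\varrho}(x,o)=1$. Hence $\nu\mapsto\widetilde\mu(\nu,\cdot)\in L^1(\partial X)$ is continuous on this tube and holomorphic inside it.

The slice $\lambda\mapsto\widetilde\mu(i\lambda,u)$ is the characteristic function of $P_u\mu$, and it depends continuously on $u$.

**Lemma 2.2.** *Let $U\subset\partial X$ and $V\subset\mathfrak a^*$ be nonempty open sets, and let $\nu_0\in\mathcal C$. Suppose that*
$$\widetilde\mu(\nu_0+i\lambda,\cdot)=0\ \text{ a.e. on }U,\quad\text{for every }\lambda\in V.\tag{3}$$
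*Then $\widetilde\mu(\nu,\cdot)=0$ a.e. on $U$ for every $\nu$ in the tube, and $P_u\mu=0$ for every $u\in U$.*

*Proof.* Fix $\lambda\in V$ and $\eta\in\operatorname{int}\mathcal C$. The $L^1(U)$-valued function $z\mapsto\widetilde\mu(\nu_0+i\lambda+z(\eta-\nu_0),\cdot)$ is continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside. It vanishes on an interval of the imaginary axis, hence everywhere. Taking $z=1$ gives vanishing on $\operatorname{int}\mathcal C+iV$. The identity theorem and continuity extend this to the whole tube, which contains $i\mathfrak a^*$. ∎

To recover $\mu$, we use the real analytic functions
$$\Phi_\lambda(x)=\int_X\varphi_{i\lambda}(y,x)\,d\mu(y)=\int_{\partial X}\widetilde\mu(\varrho+i\lambda,v)\,e^{(\varrho-i\lambda)\langle x,v\rangle}dv .$$
By (F2) and Fubini's theorem,
$$\int f\,d\mu=\frac1{|W|}\int_{\mathfrak a^*}\Big(\int_Xf\,\Phi_\lambda\,dx\Big)\frac{d\lambda}{|\mathbf c(\lambda)|^2},\qquad f\in C_c^\infty(X).\tag{4}$$

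### Step 3. Compare opposite frequencies

**Lemma 2.3.** *Let $h_\pm$ be smooth near $0$. Suppose $h_+(\epsilon)=\epsilon^{i\lambda}h_-(\epsilon)$ for small $\epsilon>0$, where $\lambda\in\mathbb R\setminus\{0\}$. Then all derivatives of $h_\pm$ vanish at $0$.*

*Proof.* Since $|h_+|=|h_-|$, the two functions vanish to the same order. If that order were finite, $h_+/h_-=\epsilon^{i\lambda}$ would converge as $\epsilon\downarrow0$. ∎

## 3 Case I: Open Windows on $G/K$

### 3.1 Fourier Transform

**Theorem 3.1 (Uniqueness).** *A measure on $G/K$ that satisfies (3) is zero.*

No moment or support condition is imposed on the measure.

*Proof.* **Step 1: continuation.** By Lemma 2.2, $P_u\mu=0$ on $U$, and $\widetilde\mu(\varrho+i\lambda,\cdot)=0$ a.e. on $U$ for all $\lambda$.

**Step 2: rank one.** Identify $\mathfrak a$ with $\mathbb R$ through the simple root, and write $a_t$ for the corresponding element of $A$. Fix $u=kM\in U$ and put $x_t=ka_to$.

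The weights of $\bigwedge^{\dim N}\mathfrak g$ are integers in $[-2\varrho,2\varrho]$. For $v=k'M$, decompose $\pi(k^{-1}k')\mathbf e$ into orthogonal weight components. Then (1) gives
$$e^{-4\varrho\langle x_t,v\rangle}=e^{4\varrho t}\,q_v(e^{-2t}),$$
where $q_v$ is a polynomial whose coefficients are nonnegative and continuous in $v$. Its constant term is the squared norm of the component of weight $-2\varrho$.

If $v\ne u$, the Bruhat decomposition gives $k^{-1}k'\in NwMAN$, where $w$ represents the nontrivial element of $W$. That component is then a nonzero multiple of $\pi(w)\mathbf e$. So $q_v(0)$ has a positive lower bound on the compact set $\partial X\setminus U$. It follows that
$$h_\pm(\epsilon)=\int_{\partial X\setminus U}\widetilde\mu(\varrho\pm i\lambda,v)\,q_v(\epsilon)^{-(\varrho\mp i\lambda)/(4\varrho)}\,dv$$
is analytic near $[0,1]$, and
$$\Phi_{\pm\lambda}(x_t)=e^{-(\varrho\mp i\lambda)t}h_\pm(e^{-2t}).$$

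By (F1) we have $\Phi_\lambda=\Phi_{-\lambda}$, that is, $h_+(\epsilon)=\epsilon^{i\lambda}h_-(\epsilon)$. For $\lambda\ne0$, Lemma 2.3 gives $h_\pm=0$. Thus $\Phi_\lambda$ vanishes on every ray from $o$ to $U$, and by analyticity it vanishes on $X$. Now (4) gives $\mu=0$.

**Step 3: higher rank.** Let $Z$ be the interior of $\{k\in K\mid P_{kM}\mu=0\}$. It is nonempty by Step 1.

For a simple root $\alpha$, let $M_\alpha A_\alpha N_\alpha$ be the standard parabolic subgroup with $\mathfrak a_\alpha=\ker\alpha$, and put $K_\alpha=K\cap M_\alpha$. The space $X_\alpha=M_\alpha o$ is symmetric of rank one, with boundary $K_\alpha/M$. Every $x\in X$ is uniquely $nay$ with $n\in N_\alpha$, $a\in A_\alpha$ and $y\in X_\alpha$. Since $K_\alpha$ normalizes $N_\alpha$ and centralizes $A_\alpha$,
$$\langle nay,kM\rangle=\log a+\langle y,kM\rangle\in\mathfrak a_\alpha\oplus\mathfrak a_\alpha^\perp,\qquad k\in K_\alpha .$$

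For $\xi\in\mathfrak a_\alpha^*$, let $\mu_\xi$ be the image of $e^{i\xi(\log a)}\mu$ under $nay\mapsto y$. For $k\in K_\alpha$, the last formula shows that $P_{kM}\mu=0$ if and only if $P_{kM}\mu_\xi=0$ for all $\xi$. If the identity belongs to $Z$, these conditions hold on an open subset of $K_\alpha/M$. Step 2 then gives $\mu_\xi=0$ for all $\xi$, so $P_{kM}\mu=0$ for all $k\in K_\alpha$.

Applying this argument to the translates of $\mu$ by $K$, we find that $P_{kM}\mu=0$ on the open set $ZK_\alpha$. Hence $ZK_\alpha=Z$. The groups $K_\alpha$ generate $K$ by the Bruhat decomposition, so $Z=K$. Lemma 2.2 with $U=\partial X$, followed by (4), gives $\mu=0$. ∎

### 3.2 Universality

On $\mathbb R^\ell\times G/K$, replace $\mathfrak a$ by $\mathbb R^\ell\oplus\mathfrak a$ and put $\langle(t,x),u\rangle=(t,\langle x,u\rangle)$. The definitions and Lemma 2.1 are unchanged. The positive definite matrices form the space $\mathbb R\times SL(n)/SO(n)$.

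**Theorem 3.2 (Limited-Angle Universality).** *Let $X=\mathbb R^\ell\times G/K$. If $\ell\le1$, every nonempty open window is uniformly universal. If $\ell\ge2$, some nonempty open window is not determining.*

*Proof.* Let $\ell\le1$, let $V\times U\subset\Omega$ be nonempty and open, and let $\mu$ satisfy (2).

**Step 1: choose directions in general position.** The space $E=\operatorname{span}\pi(K)\mathbf e$ is $G$-invariant by the Iwasawa decomposition. Put $D=\dim E$. Since $K$ is connected and $\pi$ is analytic, the set of $k$ for which $\pi(k)\mathbf e$ lies in a given proper subspace of $E$ is nowhere dense.

Given $(a,u)\in V\times U$, we can therefore choose $u_j=k_jM\to u$ in $U$ so that any $D$ of the vectors $\pi(k_j)\mathbf e$ form a basis of $E$. Also choose $a_i\to a$ in $V$ so that any $r+\ell$ of the $a_i$ are linearly independent.

If $\langle x,u_j\rangle$ stays bounded for $D$ indices $j$, then $x$ stays bounded. This is clear for the Euclidean coordinate. For the coordinate $go$, formula (1) bounds the norm of $\pi(g^{-1})$ on $E$. If $g^{-1}\in Ke^YK$ with $Y$ dominant, that norm is at least $e^{2\varrho(Y)}$, so $Y$ stays bounded.

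**Step 2: average away the boundary term.** For $g\in C_0(\mathbb R)$, put
$$F_n(x)=\frac1{n^2}\sum_{i,j\le n}g(a_i\langle x,u_j\rangle).$$
Let $x\to\infty$ along a sequence. After passing to a subsequence, all the numbers $|\langle x,u_j\rangle|$ and $|a_i\langle x,u_j\rangle|$ converge in $[0,\infty]$. Fewer than $D$ of the former limits are finite. For each remaining $j$, fewer than $r+\ell$ of the latter limits are finite. Hence
$$[F_n]\le(D+r+\ell)\|g\|_\infty/n .$$
Also $F_n\to g(a\langle\cdot,u\rangle)$ pointwise and boundedly. By (2), $\mu$ annihilates this neuron. Consequently
$$\int e^{i\tau a\langle x,u\rangle}d\mu(x)=0,\qquad\tau\in\mathbb R,\ (a,u)\in V\times U.$$

**Step 3: apply uniqueness.** If $\ell=0$, Theorem 3.1 gives $\mu=0$. If $\ell=1$, the open double cone $(\mathbb R\setminus\{0\})V$ meets every hyperplane on which the Euclidean frequency is a constant $c\ne0$. By Theorem 3.1, the image of $e^{ict}\mu$ on $G/K$ is zero for every such $c$. Fourier uniqueness in $t$ gives $\mu=0$. Lemma 2.1 now proves the first claim.

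For $\ell\ge2$, take a nonzero Schwartz function $\phi$ on $\mathbb R^\ell$ with spectrum close to the second coordinate vector. The measure $\phi(t)\,dt\otimes\delta_o$ annihilates every neuron whose Euclidean weight is close to the first coordinate vector. ∎

**Corollary 3.3.** *For $\ell\le1$, every direction is the limit of a uniformly universal sequence of directions.*

*Proof.* Take $(f_n)\subset C_0(X)$ with every tail dense. Approximate $f_n$ within $1/n$ using finitely many directions within $1/n$ of the given one, and list all the directions used. ∎

### 3.3 Integral Representation

**Corollary 3.4.** *Let $\sigma$ be real, continuous, polynomially bounded and not a polynomial. Let $\Omega$ be a nonempty open window on $G/K$, invariant under positive scaling of $a$. Then the networks $S[\gamma]$ with smooth, rapidly decreasing $\gamma$ supported in $\Omega\times\mathbb R$ contain a dense subspace of $C_0(G/K)$.*

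*Proof.* We use the separation of variables of [18]. The assumptions on $\sigma$ provide $\psi\in C_c^\infty(0,\infty)$ whose product with $\tau^{-r}$ pairs to $1$ with the Fourier transform of $\sigma$. For $\chi\in C_c^\infty(\Omega)$, put
$$\gamma(a,u,b)=\int\chi(\tau a,u)\psi(\tau)e^{i\tau b}d\tau .$$
Integrating in $b$ and substituting $\lambda=\tau a$ gives
$$S[\gamma](x)=\iint\chi(\lambda,u)e^{(\varrho+i\lambda)\langle x,u\rangle}d\lambda\,du .$$
This is $O(\varphi_0(x,o))$, so it belongs to $C_0$. A measure annihilating all these functions satisfies (3) with $\nu_0=\varrho$, and is therefore zero. ∎

## 4 Case II: Convergent Sequences on $\mathbb H^m$

Corollary 3.3 does not identify a sequence that works. We now do so for real hyperbolic space of dimension $m=d+1\ge2$.

### 4.1 Duality

**Theorem 4.1.** *A set $\Omega\subset\partial\mathbb H^m$ is uniformly universal if and only if*
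$$\sum_{u\in\Omega}\|P_u\mu\|=\infty\quad\text{for every measure }\mu\ne0 .$$

*Proof.* Let $F=\sum_jg_j(\langle\cdot,u_j\rangle)$ with distinct $u_j$. In the ball model, $\langle x,u\rangle=\log\frac{1-|x|^2}{|x-u|^2}$. As $x$ tends to a boundary point $v$, every term with $u_j\ne v$ tends to zero. Moreover, $x$ can approach $u_j$ along any horosphere based there. Hence $[F]=\max_j\|g_j\|_\infty$. Condition (2) therefore says that $\sum_u\|P_u\mu\|\le C$, and Lemma 2.1 applies. ∎

### 4.2 Density Threshold

In the upper half-space, write $z=(x,y)\in\mathbb R^d\times(0,\infty)$ and
$$\mathcal P(z,u)=\frac y{|x-u|^2+y^2},\qquad u\in\mathbb R^d .$$
The functions $\log\mathcal P(\cdot,u)$ and $\langle\cdot,u\rangle$ differ by a constant, so we may use the former to define $P_u$. An infinite locally finite subset of $\mathbb R^d$ is a sequence converging to the boundary point $\infty$.

**Theorem 4.2 (Logarithmic Integral).** *Let $\Omega\subset\mathbb R^d$.*

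1. *Let $\omega\ge0$ be continuous and increasing, with $\omega(e^t)$ convex. Suppose that*
$$\operatorname{dist}(u,\Omega)\le e^{-\omega(|u|)}\ \text{ for large }|u|,\qquad\int_1^\infty\frac{\omega(R)}{R^2}\,dR=\infty .$$
*Then $\Omega$ is uniformly universal.*
2. *Let $n(R)=\#\{u\in\Omega\mid|u|\le R\}$, and suppose that*
$$\int_1^\infty\frac{\log(1+n(R))}{R^2}\,dR<\infty.\tag{5}$$
*Then $\Omega$ is not determining. Two mutually singular probability measures have the same projection in every direction of $\Omega$.*

The conditions are complementary for evenly spaced windows. If the gaps are at most $e^{-\omega(|u|)}$ and $\log n(R)=O(\omega(2R)+\log R)$, then both global properties are equivalent to $\int_1^\infty\omega(R)R^{-2}dR=\infty$.

**Example 4.3.** For $p>0$, let
$$\Omega_p=\{(\log|j|)^p\,j/|j|\ :\ j\in\mathbb Z^d\setminus\{0\}\}.$$
If $p\le1$, the gaps at radius $R$ are $O(Re^{-R})$, so $\Omega_p$ is uniformly universal. If $p>1$, then $\log n(R)=O(R^{1/p})$, so it is not even determining.

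*Proof of Theorem 4.2(1).* By Theorem 4.1, we may assume $\sum_{u\in\Omega}\|P_u\mu\|<\infty$ and must show $\mu=0$. Put
$$F(s,u)=\int\mathcal P(z,u)^s\,d\mu(z),\qquad0\le\operatorname{Re}s\le d .$$
The integrand is dominated by $1+\mathcal P^d$, and $\int\mathcal P(z,u)^d\,du$ is independent of $z$. So for each unit cube $Q$, the map $s\mapsto F(s,\cdot)\in L^1(Q)$ is continuous on the strip and holomorphic inside. It is bounded uniformly in $Q$.

**Step 1: turn small gaps into decay.** Let $Q$ lie at a large distance $R$ from the origin, and put $h=e^{-\omega(R)}$. Choose a measurable map $u\mapsto u'\in\Omega$ on $Q$, with finite range and $|u-u'|\le2h$. Each value is taken on a set of measure $O(h^d)$, so
$$\int_Q|F(i\lambda,u')|\,du\le Ch^d\sum_{v\in\Omega}\|P_v\mu\| .$$
Since $|\nabla_u\log\mathcal P|\le2/|x-u|$, we have
$$|\mathcal P(z,u)^{i\lambda}-\mathcal P(z,u')^{i\lambda}|\le8|\lambda|\sqrt h\qquad\text{when }|x-u|\ge\sqrt h .$$
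The remaining $u$ have measure $O(h^{d/2})$. Hence $\|F(i\lambda,\cdot)\|_{L^1(Q)}\le C(1+|\lambda|)\sqrt h$.

**Step 2: move to the middle of the strip.** Fix $\lambda\ne0$ and put $\phi_\pm=F(d/2\pm i\lambda,\cdot)$. The three-lines theorem, applied to $F(s,\cdot)/(1+s)$, gives
$$\|\phi_\pm\|_{L^1(Q)}\le C_\lambda e^{-\omega(R)/4}.$$
Convexity and the divergent integral imply $\omega(R)/\log R\to\infty$. Summing over lattice cubes, we obtain
$$\int_{\mathbb R^d}|\phi_\pm(u)|\,e^{\omega(|u|/2)/8}\,du<\infty.\tag{6}$$
In particular, the Euclidean Fourier transforms $\widehat\phi_\pm$ are smooth.

**Step 3: compare $\lambda$ with $-\lambda$.** The $L^2$ norm of $\mathcal P(z,\cdot)^{d/2+i\lambda}$ is independent of $z$, and its Fourier transform is
$$\frac{2\pi^{d/2}}{\Gamma(d/2+i\lambda)}\Big(\frac{|\xi|}2\Big)^{i\lambda}y^{d/2}K_{i\lambda}(y|\xi|)\,e^{-ix\cdot\xi}.$$
The Bessel function $K_{i\lambda}$ is even in $\lambda$. Integrating against $\mu$ gives
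$$\widehat\phi_+(\xi)=c_\lambda|\xi|^{2i\lambda}\,\widehat\phi_-(\xi),\qquad|c_\lambda|=1.\tag{7}$$
Apply Lemma 2.3 on each ray. It shows that every one-dimensional linear projection of $\phi_+\,du$ has all its moments equal to zero.

We now use a classical theorem on weighted polynomial approximation [9, §VI.D]. Let $w\ge1$ be even, with $\log w(t)$ convex in $\log t$ for $t>0$, and suppose $\int\frac{\log w(t)}{1+t^2}dt=\infty$. Then a measure $\nu$ on $\mathbb R$ with $\int w\,d|\nu|<\infty$ and vanishing moments is zero.

By (6), this applies with $w(t)=e^{\omega(|t|/2)/8}$. Thus $\phi_+=0$ for every $\lambda\ne0$, and (4) gives $\mu=0$. ∎

The second part rests on a lemma proved in Appendix A. It says that one projection can be prescribed while the others are barely disturbed. Write $L_0^1$ for the integrable functions of mean zero.

**Lemma 4.4.** *Assume (5). Let $u\in\mathbb R^d$, $\rho\in L^1_0(\mathbb R)$ and $\eta>0$. There is a measure $\nu$, with all its projections $P_v\nu$ in $L^1_0(\mathbb R)$, such that*
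$$\|\nu\|\le\|\rho\|+\eta,\qquad\|P_u\nu-\rho\|+\sum_{v\in\Omega\setminus\{u\}}\|P_v\nu\|\le\eta .$$

*Proof of Theorem 4.2(2).* We may assume $\Omega\neq\emptyset$. Put $Y=\ell^1(\Omega;L^1_0(\mathbb R))$ and $P\nu=(P_v\nu)_{v\in\Omega}$.

Given $\rho\in Y$, apply the lemma to each nonzero coordinate with $\eta=\|\rho_u\|/2$, and add the results. This gives $\nu$ with $\|\nu\|\le\frac32\|\rho\|_Y$ and $\|P\nu-\rho\|_Y\le\frac12\|\rho\|_Y$. Repeating on the residual and summing the geometric series gives an exact solution:
$$P\nu=\rho,\qquad\|\nu\|\le3\|\rho\|_Y.\tag{8}$$

Next apply the lemma at a point $u\notin\Omega$, with $\|\rho\|=1$ and $\eta=1/5$. We obtain $\nu_0$ with $\|\nu_0\|\ge\|P_u\nu_0\|\ge4/5$ and $\|P\nu_0\|_Y\le1/5$. By (8), some $\nu_1$ has $P\nu_1=P\nu_0$ and $\|\nu_1\|\le3/5$.

So $\nu_0-\nu_1$ is a nonzero annihilator, of total mass zero. Its real or imaginary part is also a nonzero annihilator. The normalized positive and negative parts of that measure are the required probability measures. ∎

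## 5 Case III: Compact Input Domains

A *polynomial* on $\partial X=K/M$ is a right $M$-invariant function on $K$ given by a polynomial in the entries of $\operatorname{Ad}(k)$. For $\mathbb H^m$ these are the usual polynomials on the sphere. A set is *Zariski dense* if no nonzero polynomial vanishes on it.

**Theorem 5.1.** *A set $\Omega\subset\partial X$ is locally universal on $X=G/K$ if and only if it is Zariski dense.*

For instance, every infinite window on $\mathbb H^2$ is locally universal, including those that fail in Example 4.3.

*Proof.* **Sufficiency.** Let a compactly supported $\mu$ annihilate $\mathcal N(\Omega)$, so that $P_u\mu=0$ on $\Omega$. By (1), for all nonnegative integers $n_j$, the function
$$u\mapsto\int\prod_je^{-2n_j\delta_j\langle x,u\rangle}\,d\mu(x)$$
is a polynomial on $\partial X$. It vanishes on $\Omega$, hence everywhere. The functions $e^{-2\delta_j}$ separate the points of $\mathfrak a$, so the Stone–Weierstrass theorem gives $P_u\mu=0$ for all $u$. By Theorem 3.1, $\mu=0$.

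**Necessity.** Suppose a polynomial $q\ne0$ of degree $l$ vanishes on $\Omega$. Put $b=\dim\partial X$, so that $\dim X=r+b$.

Let $d_L$ be the dimension of the space of polynomials of degree at most $L$. This space lies in the sum of the Laplace eigenspaces of $K/M$ with eigenvalue $O(L^2)$, so Weyl's law gives $d_L=O(L^b)$. Multiplication by $q$ is injective, by analyticity. The restrictions to $\Omega$ therefore have dimension at most $d_L-d_{L-l}$. By telescoping, this is $O(L^{b-1})$ along a sequence $L\to\infty$.

Let $T$ be a distribution of order at most $L$ supported at $o$. Then $T(e^{\lambda\langle\cdot,u\rangle})$ is a polynomial of degree at most $L$ in $\lambda$. It also has degree at most $L$ in $u$. Indeed, $T$ is induced by an enveloping algebra element of order at most $L$, and $\langle go,kM\rangle=\langle k^{-1}gko,eM\rangle$.

Along the chosen sequence, vanishing on $\mathfrak a^*\times\Omega$ thus imposes $O(L^{r+b-1})$ linear conditions. The space of such $T$ has dimension $\binom{L+r+b}{L}$, so some $T\ne0$ satisfies all of them. Differentiating in $\lambda$ and using Taylor's formula, we see that $T$ annihilates every smooth function of $\langle\cdot,u\rangle$ with $u\in\Omega$.

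Finally, take a $K$-invariant mollifier $\kappa\in C_c^\infty(X)$ and put $(F*\kappa)(go)=\int F(gy)\kappa(y)\,dy$. By (F1), this sends continuous functions of $\langle\cdot,u\rangle$ to smooth functions of $\langle\cdot,u\rangle$. So $F\mapsto T(F*\kappa)$ is a compactly supported annihilating measure. It is nonzero when $\kappa$ is sufficiently concentrated. ∎

## 6 Literature Overview

### 6.1 Restricted Directions in Euclidean Space

Theorem 5.1 is the counterpart of the ridge function criterion of Vostrecov and Kreines [20], later developed by Lin and Pinkus [10]. The moment argument for sufficiency follows the Euclidean model. Universality for arbitrary data distributions goes back to Hornik [7], and uniform approximation on all of $\mathbb R^m$ is studied by van Nuland [14].

Cuesta-Albertos, Fraiman and Ransford [2] proved a Cramér–Wold theorem for Zariski dense directions under Carleman's moment condition. Theorems 3.2 and 4.2(1) need no tail condition.

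### 6.2 Horospherical Networks

Wang [21] proved universality for horocycle neurons, and [17, 18] give the reconstruction formula on every $G/K$. Recent architectures built on horospheres include [1, 13]. Theorem 3.2 extends universality to arbitrarily small windows, with uniform error on the entire space.

### 6.3 Unique Continuation

The closest analytic precedent for Theorem 3.1 is due to van den Ban and Schlichtkrull [19]. They showed that eigenfunctions on $G/K$ are determined by their full boundary data on an open set. Mazzeo [11] and Hora and Sá Barreto [5] proved related results on asymptotically hyperbolic manifolds. Theorem 3.1 is a version of this principle for finite measures, with a direct proof. The tube in Step 2 is familiar from the $L^1$ theory of the Helgason–Fourier transform [12].

Relation (7) expresses the antilocality of fractional powers of the Laplacian, a phenomenon going back to Riesz [16]. Its use for approximation recalls Dipierro, Savin and Valdinoci [3]. Deriving decay from dense zeros is also the starting point of Ramos and Sousa [15] on Fourier uniqueness pairs. The infinite convolutions in Appendix A are classical [6, §1.3].

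## 7 Discussion

Why can a narrow window see the whole space? In $\mathbb R^m$, reversing the frequency relates a direction only to its antipode. On $\mathbb H^m$, the same reversal acts on the directions through the nonlocal operator in (7), so every direction carries information about all the others. A flat factor of dimension two restores the Euclidean obstruction.

Our results give no bounds on the width or the weights. The explicit threshold is proved only for real hyperbolic space, and the two conditions of Theorem 4.2 do not decide every irregular window. We also do not know whether every window of positive measure is determining.

## 8 Conclusion

On compact domains, Euclidean and horospherical networks obey the same kind of algebraic criterion. On the whole space they behave differently, as the table shows.

| Window | $\mathbb R^m$, $m\ge2$ | $G/K$ |
|---|---|---|
| Not Zariski dense | not locally universal | not locally universal |
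| Zariski dense | locally universal | locally universal |
| Small open set | not determining | uniformly universal |
| Convergent sequence | not determining | can be uniformly universal, with a sharp threshold on $\mathbb H^m$ |

## Appendix A. Proof of Lemma 4.4

Translate so that $u=0$. This preserves (5).

**Step 1: construct smoothing kernels.** Put $\omega_0(R)=\log[(1+n(R+1))(1+R)^2]$. Then $\sum_{v\in\Omega}e^{-\omega_0(|v|)}<\infty$. By (5), we can choose $R_j\uparrow\infty$ with $\int_{R_j}^\infty\omega_0(jR)R^{-2}dR\le2^{-j}$. The nondecreasing, unbounded function $\omega(R)=\sum_j\omega_0(jR)\mathbf 1_{R\ge R_j}$ satisfies
$$\int_1^\infty\frac{\omega(R)}{R^2}dR<\infty,\qquad\sum_{v\in\Omega}e^{-\omega(\delta|v|)}<\infty\quad\text{for every }\delta>0.\tag{9}$$
In particular, $\omega(R)=o(R)$. For $j\ge1$, put $t_j=\inf\{t\ge1\mid\omega(t)\ge j\}$. Then $\sum_j1/t_j\le\int_1^\infty\omega(R)R^{-2}dR<\infty$.

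For $0<\theta\le1$, consider the random walk on $\mathbb H^m$ whose $j$th step is uniform in the ball of radius $\theta/t_j$. It converges within distance $O(\theta)$ of its starting point.

By homogeneity and isotropy, the increments of $\log\mathcal P(\cdot,v)$ are independent. Their laws $\beta_j$ depend neither on $v$ nor on the starting point. The function $\log\mathcal P(\cdot,v)$ has unit gradient and Laplacian $-d$. The divergence theorem on the ball $B$ of the $j$th step therefore gives
$$\|\beta_j'\|\le|\partial B|/|B|+d\le Ct_j/\theta .$$
Place one derivative on each of the first $l$ factors of $\beta=\beta_1*\beta_2*\cdots$. This yields
$$\|\beta^{(l)}\|_1\le(C_\theta\Lambda)^l\qquad\text{for }\Lambda\ge1,\ l\le\omega(\Lambda).\tag{10}$$
The same walk in $\mathbb R^d$ gives mollifiers $\kappa$ of arbitrarily small support whose partial derivatives satisfy the same type of bound. Fix $\theta$ so small that $\|\beta*\rho-\rho\|<\eta/4$.

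**Step 2: prescribe the projection at $0$.** Let $T$ denote pushforward by $x\mapsto-2\log|x|$. There is a radial $\psi_0\in L^1_0(\mathbb R^d)$ with $T\psi_0=\rho$ and $\|\psi_0\|_1=\|\rho\|$.

Functions with Fourier transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$ are dense in $L^1_0$. Choose one close to $\psi_0$, and convolve its Fourier transform with a sufficiently concentrated $\kappa$. We obtain a Schwartz function $\psi$ with $\|\psi-\psi_0\|_1<\eta/4$, whose spectrum is compact and avoids $0$. The location of the spectrum and the derivative bounds on $\kappa$ give, respectively,
$$\|\Delta^{-l}\psi\|_1\le C^{l+1}\quad(l\ge0),\qquad|\psi(x)|\le C\Big(\frac{C\Lambda}{|x|}\Big)^l\quad(l\le\omega(\Lambda)).\tag{11}$$

For $0<\epsilon\le1$, push $\psi(x)\,dx$ forward by $x\mapsto(\epsilon x,\epsilon^2)$, and then apply the random walk. Call the result $\nu_\epsilon$. Then $\|\nu_\epsilon\|\le\|\psi\|_1\le\|\rho\|+\eta$, and
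$$P_v\nu_\epsilon=\int\psi(x)\,\beta(\cdot-b(x))\,dx\in L^1_0(\mathbb R),\qquad b(x)=-\log(|x-v/\epsilon|^2+\epsilon^2).$$
Translation is continuous in $L^1$, so $P_0\nu_\epsilon\to\beta*T\psi$ as $\epsilon\to0$. This limit is within distance less than $\eta/2$ of $\rho$.

**Step 3: estimate the other projections.** We claim that there are $C,\delta>0$, independent of $v$ and $\epsilon$, such that
$$\|P_v\nu_\epsilon\|\le Ce^{-\omega(\delta R)},\qquad R=|v|/\epsilon.\tag{12}$$
It suffices to treat large $R$. Put $\Lambda=\delta R$, so that $1\le\omega(\Lambda)\le\Lambda$.

For $\|g\|_\infty\le1$, put $g_\beta(t)=\int g(t+s)\beta(s)\,ds$. We must bound $\int\psi\cdot(g_\beta\circ b)\,dx$.

Let $|x_0|\le R/2$. The function $b$ is holomorphic on a polydisc of radius $cR$ about $x_0$, and $|b-b(x_0)|\le1$ there. For $l\le\omega(\Lambda)$, the derivatives of order $l$ of $g_\beta\circ b$ at $x_0$ agree with those of
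$$\sum_{j\le l}\frac{g_\beta^{(j)}(b(x_0))}{j!}\,(b-b(x_0))^j .$$
By (10) and $l\le\Lambda$, this sum is bounded by $(C\Lambda)^l/l!$ on the polydisc. Cauchy's estimates give
$$|\partial^\alpha(g_\beta\circ b)(x_0)|\le(C\delta)^{|\alpha|},\qquad|\alpha|\le\omega(\Lambda),$$
with $C$ independent of $\delta$.

Mollify the indicator of a fixed ball with $\kappa$ and dilate by $R$. This gives a cutoff $0\le\chi\le1$ that equals $1$ on $|x|\le R/4$, is supported in $|x|\le R/2$, and satisfies the same derivative bounds. With $l=\lfloor\omega(\Lambda)/2\rfloor$, integration by parts and (11) give
$$\Big|\int\psi\,\chi\,(g_\beta\circ b)\Big|=\Big|\int(\Delta^{-l}\psi)\,\Delta^l\big(\chi\,(g_\beta\circ b)\big)\Big|\le C(C\delta)^{2l}\le C'e^{-\omega(\Lambda)}$$
once $\delta$ is small.

For small $\delta$, the second bound in (11) also gives $|\psi|\le Ce^{-2\omega(\Lambda)}$ on $|x|\ge R/4$. The term with $1-\chi$ is therefore at most $Ce^{-\omega(\Lambda)}\int|\psi|^{1/2}$. This proves (12).

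By (9), (12) and dominated convergence, $\sum_{v\in\Omega\setminus\{0\}}\|P_v\nu_\epsilon\|\to0$ as $\epsilon\to0$. Any sufficiently small $\epsilon$ proves the lemma. ∎
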